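# Network-Induced Escalation in Opinion Dynamics with Credible Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic-CODA model of Munif et al., agents average public messages produced by cheap talk quantizers, and one network determines both the averaging weights and the quantizers. We ask whether moderate messages survive this feedback, assuming a symmetric prior, symmetric finite codes, and common inertia. When every agent weighs $d$ sources equally and all use one code, we prove that the quantized average of $d$ messages is exactly the loudest message not cancelled by its opposite. This characterizes all steady states. If the network is also strongly connected and aperiodic, a like-minded group adopts its loudest initial message, and one louder agent overturns any moderate consensus. For arbitrary strongly connected weights, we introduce an explicit *moderation depth*. Under high inertia and a nondegeneracy condition, a like-minded group whose loudest member is clear of its threshold ends at that member's stance or at the stance given by the depth, whichever is louder. The required inertia does not depend on the size of the network. In an undirected graph with equal weights over neighbors, one pendant agent attached to a vertex of degree at least three makes the depth zero, and the whole group escalates to the outermost message.

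**Index Terms:** Group polarization, max-consensus, opinion dynamics, strategic communication.

## I. Introduction

Like-minded people often leave a discussion with a stronger opinion than they brought to it [2]. Linear averaging [3] cannot produce this effect, because opinions stay within their initial range, and it gives each individual little influence in a large balanced network [4]. Explanations of group polarization therefore add further ingredients, such as overly credulous listeners [5].

Another departure from linear averaging is coarse communication. Continuous-opinion discrete-action (CODA) models and quantized consensus models can sustain disagreement [6], [7]. Systematic downward rounding can drag a time-varying network to its minimum value [8], whereas fine rounding to the nearest level limits the influence of stubborn agents on graphs of slow growth [9]. Quantized messages and attention to only the strongest messages are studied in [10] as two distinct causes of lock-in. In all these works, the quantizer is chosen by the modeler.

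Munif, Couthures, Varma, Lasaulce, and Başar [1] derive it from a cheap talk game [11]. A sender with little leverage over its audience wants to exaggerate, and Bayesian listeners therefore believe only a coarse code. Such codes, with bins that grow away from the neutral opinion, also appear in [12], [13]. For the resulting *strategic-CODA* dynamics, [1] proves that steady states exist, that they avoid the boundary opinions $\pm1$, and that opinions converge exactly when the aggregate public signal settles. It does not determine which messages remain in use. This leaves a question specific to that model: *Can a moderate message survive on the network that made it credible?*

The answer comes from a cancellation. Listening to $d$ sources divides each voice by $d$, but it also multiplies each sender's exaggeration by $d$. The main contributions are:

1) We show that, for every symmetric credible code, averaging $d$ messages and quantizing the result is a lexicographic majority vote whenever the exaggeration factor is at least $d$. This bound is sharp.

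2) When each agent weighs $d$ sources equally and all share a code, we characterize the steady states for every prior and inertia. On strongly connected aperiodic networks of this type, like-minded groups run a max-consensus protocol [14]. On random regular graphs of large degree, with high probability, every steady state has all but a fraction $5/\ln d$ of the agents using its loudest pair of messages.

3) For general strongly connected networks with high inertia, and away from a degenerate case, we give a formula for the final stance of a like-minded group whose loudest member is clear of its threshold. Unequal exaggeration factors can make the group escalate beyond every stance initially present.

**Notation.** Vectors and matrices are bold, and vector inequalities are componentwise. If $w_{ij}>0$, then $j$ is a *source* of $i$ and $i$ is a *listener* of $j$. The smallest and largest positive weights are $w_{\min}$ and $w_{\max}$.

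## II. Credible Codes and Induced Dynamics

### A. The Closed Loop

Let $\mathbf W$ be an $N\times N$ row-stochastic matrix with zero diagonal, and let $\alpha\in[0,1)$ be the common inertia. Agent $i$ holds an opinion $x_i(t)\in[-1,1]$, and its decoded message is $m_i(t)=q_i(x_i(t))$. The dynamics of [1] are

$$\mathbf x(t+1)=\alpha\mathbf x(t)+(1-\alpha)\mathbf W\mathbf m(t).\tag{1}$$

The steady states are the solutions of $\mathbf x=\mathbf W\mathbf q(\mathbf x)$. If $\mathbf m(t)$ eventually equals $\mathbf m$, then $\mathbf x(t)\to\mathbf W\mathbf m$.

The exaggeration factor of agent $i$ is

$$\xi_i=\frac{\kappa_i}{1-\alpha},\qquad \kappa_i:=\frac{\sum_\ell w_{\ell i}}{\sum_\ell w_{\ell i}^2}.\tag{2}$$

Since $\kappa_i$ is a weighted mean of the numbers $1/w_{\ell i}$ over the listeners $\ell$ of $i$, we have $1\le 1/w_{\max}\le\kappa_i\le1/w_{\min}$.

A *credible code* with gain $\xi>1$ partitions $[-1,1]$ into intervals of positive length. Each interval is decoded as its conditional mean under the prior, called its *level*. The threshold between adjacent levels $r,r'$ is $(r+r')/(2\xi)$ [1, Def. 4 and Rem. 4].

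**Standing Assumption 1.** *The network is strongly connected and every $\xi_i>1$. The prior density $\phi$ is even, continuous, and positive on $[-1,1]$. Each $q_i$ is a symmetric credible code with gain $\xi_i$ and $L\ge2$ bins, reused in every period. Bins are closed on the left.*

For the uniform prior, these are the codes of [1, Thm. 4]. For other priors, our results apply to whichever symmetric codes are selected.

### B. Rungs

Put $K=\lfloor L/2\rfloor-1$. We number the positive levels of a code from the outside in,

$$r_0>r_1>\dots>r_K>0,$$

and set $r_{K+1}:=0$, which is a level only when $L$ is odd. The messages $\pm r_k$ form *rung* $k$, and a rung with a smaller index is *louder*. All messages other than $\pm r_0$ are *moderate*. A state $\mathbf x\ge\mathbf 0$ is *like-minded*.

Let $\tau_k$ be the left endpoint of the bin of $r_k$, and put $\tau_{-1}=1$. Then

$$\tau_k<r_k<\tau_{k-1},\qquad 2\xi\tau_k\le r_k+r_{k+1}.\tag{3}$$

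The last relation is an equality unless $L$ is even and $k=K$, in which case $\tau_K=0$. In particular, $\tau_k\le r_k/\xi\le\tau_{k-1}/\xi$.

For agent $i$ we write $r_{i,k}$ and $\tau_{i,k}$, and we set $\mathbf r_k=(r_{i,k})_i$. Finally, $a:=\mathbb E|x|$ under the prior, so that $r_0\ge a$.

## III. The Arithmetic of Credible Codes

Credibility forces consecutive levels apart, whatever the prior.

**Lemma 1 (Spacing).** *For $0\le k\le K$, we have $r_k>(2\xi-1)r_{k+1}$ and*

$$r_k-(\xi-1)r_{k+1}>\xi\tau_k.\tag{4}$$

*Proof.* The first inequality is trivial for $k=K$. For $k<K$, it is a rearrangement of $r_{k+1}<\tau_k=(r_k+r_{k+1})/(2\xi)$. It says that the left side of (4) exceeds $(r_k+r_{k+1})/2$, which is at least $\xi\tau_k$. ∎

**Definition 1 (Lexicographic majority).** Given levels $m_1,\dots,m_d$, let $n_k$ be the number equal to $r_k$ minus the number equal to $-r_k$. If $k\le K$ is the smallest index with $n_k\neq0$, set

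$$\operatorname{lex}(m_1,\dots,m_d):=\operatorname{sgn}(n_k)\,r_k.$$

If all $n_k$ vanish, set it equal to $q(0)$.

Rules of this kind, and their representation by rapidly growing weights, are known in qualitative decision theory [15]. Here the equilibrium conditions supply exactly the growth required.

**Theorem 1 (Averaging is lexicographic voting).** *If $\xi\ge d$, then every symmetric credible code satisfies*

$$q\Big(\frac{m_1+\dots+m_d}{d}\Big)=\operatorname{lex}(m_1,\dots,m_d)\tag{5}$$

*for all levels $m_1,\dots,m_d$. If $1<\xi<d$, then (5) fails for some prior and some four-bin code.*

*Proof.* If all $n_k$ vanish, the average is zero. Otherwise, let $k$ be the first index with $n_k\ne0$, and suppose that $n_k>0$. Delete cancelling pairs on rungs $0,\dots,k$. At most $d$ terms remain. They lie in $[-r_{k+1},r_k]$, and one of them equals $r_k$. By (4), their sum is at least

$$r_k-(d-1)r_{k+1}\ge r_k-(\xi-1)r_{k+1}>\xi\tau_k\ge d\tau_k.$$

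The sum is also at most $dr_k<d\tau_{k-1}$. Thus the average lies in the interior of the bin of $r_k$. The case $n_k<0$ is symmetric.

Now let $1<\xi<d$. Take $r_0=1/2$, choose $r_1$ with $2\xi-1<r_0/r_1<2d-1$, and put $\tau_0=(r_0+r_1)/(2\xi)$. Then $0<r_1<\tau_0<r_0$. Hence some even, continuous, positive density has conditional means $r_1$ on $(0,\tau_0)$ and $r_0$ on $(\tau_0,1)$, and this defines a credible code. The average of $r_0$ and $d-1$ copies of $-r_1$ is less than $(r_0+r_1)/(2d)<\tau_0$, so it is not quantized to $r_0$. ∎

## IV. Equal-Attention Networks

Suppose that each agent has exactly $d\ge2$ sources, each with weight $1/d$. Audiences may have any size. By (2),

$$\xi_i=\frac{d}{1-\alpha}\ge d\qquad\text{for all }i,$$

so the network always supplies the hypothesis of Theorem 1. In this section all agents use the same code, as they automatically do under the uniform prior.

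### A. Steady States and Takeover

**Theorem 2 (The loudest message prevails).** *On an equal-attention network with a common code, the following hold for every prior and inertia.*

*i) The steady states are exactly the vectors $\mathbf W\mathbf m$, where $\mathbf m$ is a profile of levels satisfying*

$$m_i=\operatorname{lex}\big(m_j:w_{ij}>0\big)\qquad\text{for all }i.\tag{6}$$

*Thus the steady patterns of signed rungs depend only on the graph and on $L$.*

*ii) Suppose that the network is aperiodic, and choose $h$ such that $\mathbf W^h$ has only positive entries. If $\max_i m_i(0)=r_k>0$ and $\min_i x_i(0)\ge-r_{k+1}$, then $\mathbf m(t)=r_k\mathbf 1$ for all $t\ge h$, and $\mathbf x(t)\to r_k\mathbf 1$.*

*Proof.* i) The map $\mathbf m\mapsto\mathbf W\mathbf m$ is a bijection from the solutions of $\mathbf m=\mathbf q(\mathbf W\mathbf m)$ to the steady states. By Theorem 1, this equation is (6).

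ii) Let $I=\{x\in[-1,1]:x\ge-r_{k+1},\ q(x)\le r_k\}$. The map $q$ is nondecreasing, fixes every level, and satisfies $q(0)\ge0$. Hence $I$ is an interval with $q(I)\subset I$, and all opinions and messages stay in $I$.

Suppose that $m_j(t)=r_k$ and that $i$ listens to $j$. In (1), this message has coefficient $(1-\alpha)/d=1/\xi$. By (4),

$$x_i(t+1)\ge\frac{r_k}{\xi}-\Big(1-\frac1\xi\Big)r_{k+1}>\tau_k,$$

so $m_i(t+1)=r_k$. For every $t\ge h$, each agent is reached by a walk of length $t$ from an initial sender of $r_k$. ∎

Part ii) covers every like-minded state with a positive message. It also covers a consensus at any moderate level, of either sign, in which one agent is moved to the bin of a louder positive message. That agent need not be stubborn, and it converts a network of any size.

### B. Moderates in a Polarized Network

By (6), an agent who hears the loudest rung in use can stay quieter only if it hears the two signs of that rung equally often. On typical regular graphs of large degree, few agents can be sheltered from that rung.

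**Theorem 3 (Two messages dominate every steady state).** *There is a constant $d_0$ such that the following holds for each fixed $d\ge d_0$. With probability tending to one as $N\to\infty$ with $dN$ even, a uniformly random undirected $d$-regular graph has this property: for every prior, inertia, common code, and steady state,*

$$\#\{i:|m_i|<\max_j|m_j|\}\le\frac{5N}{\ln d}.$$

*Proof.* See Appendix A. ∎

The binary collapse in [1, Cor. 2] says that the inner bins are narrow. Theorem 3 concerns the closed loop, and it also applies to steady states that lie entirely within those bins.

## V. General Networks and the Moderation Depth

With unequal exaggeration factors, a message that is moderate for its sender can exceed a listener's next threshold. The following quantity measures this mismatch.

**Definition 2 (Moderation depth).** Let

$$\Lambda_k:=\max_i\sum_jw_{ij}\Big(\frac{\kappa_i}{\kappa_j}\Big)^k,\qquad k^*:=\sup\{k\in\mathbb Z_{\ge0}:\Lambda_k<2\}.\tag{7}$$

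The function $k\mapsto\Lambda_k$ is convex. Choosing $i$ with the largest $\kappa_i$ shows that $\Lambda_k\ge1=\Lambda_0$ for $k\ge0$, so it is nondecreasing there. By strong connectivity, $k^*=\infty$ exactly when all $\kappa_i$ are equal. The constant $2$ in (7) comes from the next lemma and does not depend on the prior.

**Lemma 2 (Codes under strong exaggeration).** *Fix $\phi$ and $L$. As $\xi\to\infty$, uniformly over symmetric credible codes,*

$$r_k=(1+o(1))\,a(4\xi)^{-k}\quad(0\le k\le K),\qquad \tau_{k-1}=(2+o(1))\,r_k\quad(1\le k\le K).$$

*Proof.* Since $0\le\tau_0\le1/\xi$, we have $r_0\to a$. For $k\ge1$, the bin of $r_k$ lies in $[0,1/\xi]$, where $\phi=(1+o(1))\phi(0)$. Hence $r_k=(1+o(1))(\tau_k+\tau_{k-1})/2$. As $\tau_k\le\tau_{k-1}/\xi$, the second formula follows. Combining it with $\tau_{k-1}=(r_{k-1}+r_k)/(2\xi)$ gives $r_k=(1+o(1))r_{k-1}/(4\xi)$. ∎

A state *reaches* rung $k$ if $x_j\ge\tau_{j,k}$ for some $j$. It reaches the rung *firmly* if $x_j\ge2\tau_{j,k}$ for some $j$. The excluded layer $[\tau_{j,k},2\tau_{j,k})$ is at most a fraction $1/(\xi_j-1)$ of the bin.

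**Theorem 4 (Final stance).** *Fix $\phi$, $L$, $\rho\ge1$, and $\gamma>0$. There is $\alpha_0\in(0,1)$, depending only on these data, such that the following hold whenever*

$$\alpha\ge\alpha_0,\qquad w_{\max}/w_{\min}\le\rho,\qquad|\Lambda_k-2|\ge\gamma\quad(1\le k\le K).$$

*i) **Steady states.** The nonzero like-minded steady states are exactly $\mathbf W\mathbf r_k$ for $0\le k\le\min\{k^*,K\}$. Their public profiles are $\mathbf r_k$.*

*ii) **Escalation.** Let $\mathbf x(0)\ge\mathbf 0$ reach some rung $k_1$ firmly, and let $k_0$ be the loudest rung it reaches. For all large $t$,*

$$\mathbf r_{\min\{k_1,k^*\}}\le\mathbf m(t)\le\mathbf r_{\min\{k_0,k^*\}}.$$

*In particular, if $k_1=k_0$ or $k_0\ge k^*$, then*

$$\mathbf x(t)\to\mathbf W\mathbf r_{\min\{k_0,k^*\}}.\tag{8}$$

*iii) **A louder minority.** Let the loudest rung reached by $\mathbf x(0)$ be $k<\min\{k^*,K\}$, and let it be reached firmly. If $x_i(0)\ge-\tau_{i,k}$ for all $i$, then $\mathbf x(t)\to\mathbf W\mathbf r_k$.*

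*iv) **Settling.** If every link is reciprocated, then $\mathbf m(t)$ is eventually constant for every $\mathbf x(0)\ge\mathbf 0$. Without reciprocity, the same holds if $\alpha_0$ may also depend on $N$.*

*Proof.* See Appendix B. ∎

The depth is a maximum of local quantities, so one irregular neighborhood limits the moderation of the entire network.

**Corollary 1 (One pendant agent suffices).** *Consider a connected undirected graph with degrees $d_i\le\Delta$ and weights $w_{ij}=1/d_i$ on its edges. Suppose that a vertex of degree one is adjacent to a vertex of degree $D\ge3$. Then $k^*=0$. For $\alpha\ge\alpha_0(\phi,L,\Delta)$, every like-minded initial state with $\max_jx_j(0)\ge(1-\alpha)^{K+1}$ satisfies*

$$\mathbf x(t)\to\mathbf W\mathbf r_0\ge a\mathbf 1.$$

*If $L$ is even, this holds for every like-minded initial state.*

*Proof.* Let $i$ be the pendant vertex and $j$ its neighbor. Then $w_{ij}=1$, $\kappa_i=D$, and $\kappa_j=(1+\sum u_\ell)/(1+\sum u_\ell^2)$, where the sums have $D-1$ terms $u_\ell=1/d_\ell$. Put $b=(1+\sqrt D)/2$. Since $u-bu^2\le1/(4b)$,

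$$1+\sum u_\ell-b\Big(1+\sum u_\ell^2\Big)\le1-b+\frac{D-1}{4b}=0.$$

Thus $\kappa_j\le b$, and $\Lambda_k\ge\Lambda_1\ge2D/(1+\sqrt D)>2.19$ for all $k\ge1$. Apply Theorem 4 ii) with $\rho=\Delta$, $\gamma=0.19$, and $k_1=K$. Rung $K$ is reached firmly, because (3) gives $2\tau_{\ell,K}\le r_{\ell,K}/\xi_\ell\le(1-\alpha)^{K+1}$ for every $\ell$, and $\tau_{\ell,K}=0$ for even $L$. ∎

For generic weights, the exact cancellations allowed by (6) disappear. This gives a conclusion for steady states with arbitrary signs.

**Proposition 1 (One rung for generic weights).** *Fix the directed graph, $\phi$, and $L$. For Lebesgue-almost every choice of weights and all $\alpha$ sufficiently close to one, every steady state has all agents on one rung or all agents sending $0$.*

*Proof.* Fix $i$, $k\le K$, and a nonzero vector $s\in\{0,\pm1\}^{\{j:\,w_{ij}>0\}}$. The quantity $F=\sum_js_jw_{ij}\kappa_j^{-k}$ is a rational function of the weights. It is not identically zero: choose $j$ with $s_j\neq0$ and let $w_{ij}\to1$. Then $\kappa_j$ stays bounded, while all other terms tend to zero. Hence almost every $\mathbf W$ makes all these finitely many quantities nonzero.

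Let $k$ be the loudest rung used, with either sign, at a steady state. Suppose that $i$ has a source on this rung, and let $s$ record the signs of such sources. By Lemma 2, as $\alpha\to1$,

$$x_i=a\Big(\frac{1-\alpha}{4}\Big)^k(F+o(1)),\qquad\tau_{i,k}=O\big((1-\alpha)^{k+1}\big).$$

So $|x_i|>\tau_{i,k}$, and $i$ is on rung $k$ too. Strong connectivity completes the proof. ∎

**Remark 1 (Dependence on the weight ratio).** The threshold $\alpha_0$ must depend on $\rho$. Fix $\alpha>0$ and $L\ge4$, and take the uniform prior. Join two mutually listening pairs by a perfect matching of small weight. Each level is interior to its bin, so a steady state can keep one pair on rung $0$ and the other on rung $1$.

**Remark 2 (The inertia conjecture).** It is conjectured in [1, Sec. VII-B] that high inertia makes the public profile settle from every initial state. Theorem 4 iv) proves a version for like-minded states, with the codes following $\alpha$. Some restriction is necessary. For two agents and $L=2$, the levels are $\pm a$, and $x_1=-x_2=a(1-\alpha)/(1+\alpha)$ has period two for every $\alpha\in(0,1)$.

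## VI. Worked Examples

Both effects occur at the parameter values of the Karate Club experiment in [1]: the uniform prior, $\alpha=1/2$, and $L=5$. The two codes needed below follow from [1, Prop. 3].

| $\xi$ | $\tau_1$ | $r_1$ | $\tau_0$ | $r_0$ |
|---|---|---|---|---|
| $2$ | $1/41$ | $4/41$ | $7/41$ | $24/41$ |
| $6$ | $1/505$ | $12/505$ | $23/505$ | $264/505$ |

### A. One Dissenter on a Cubic Graph

On a connected nonbipartite cubic graph, $\xi=6$. Start all agents at the steady consensus $-12/505\approx-0.024$, and move one of them to $0.05>\tau_0$. By Theorem 2, all opinions converge to $264/505\approx0.52$, however large the graph is.

### B. Escalation from Unanimity

Start four agents at $0.04$. On the complete graph, they converge to $12/505\approx0.024$.

On the star, the center has $\xi=2$ and the leaves have $\xi=6$. Everyone again starts on rung $1$. After one step the leaves are at $0.02+2/41>23/505$, and after two steps the center has also reached rung $0$. The limiting opinions are $264/505\approx0.52$ at the center and $24/41\approx0.59$ at the leaves.

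The Karate Club graph [16] has a pendant vertex attached to a vertex of degree $16$, so its moderation depth is also zero.

## VII. Conclusion

When the network determines both the weights and the vocabulary, a single loud message can outweigh all the quieter messages that a listener receives. On equal-attention networks this is an exact identity for every symmetric code. On general networks with high inertia, the moderation depth determines which unanimous stances can persist. These conclusions are compatible with the exclusion of $\pm1$ in [1], since the outermost level is interior and tends to $\mathbb E|x|$ under strong exaggeration. We have not described trajectories in which both signs start on the loudest rung, or general weighted networks at low inertia. Both remain open.

## Appendix

### A. Proof of Theorem 3

Let $\mathbf A$ be the adjacency matrix. If all messages are zero, there is nothing to prove. Otherwise, put $s_i=\operatorname{sgn}m_i$ when $|m_i|$ is maximal and $s_i=0$ otherwise. Let $S$ be the support of $\mathbf s$, let $Z$ be its complement, and put $\sigma=|S|/N$. By (6),

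$$(\mathbf A\mathbf s)_i=0\qquad(i\in Z).\tag{9}$$

It suffices to show that, with high probability, no nonzero $\mathbf s\in\{0,\pm1\}^N$ with $\sigma\le1-5/\ln d$ satisfies (9). We count in the pairing model, in which $dN$ half-edges are matched uniformly. For fixed $d$, this model is simple with probability bounded away from zero, and it is then uniform [17].

*Small supports.* Let $b|S|$ be the number of edges between $S$ and $Z$, so that $b\le d$. Let $U$ consist of $S$ and its neighbors. By (9), every vertex of $U\setminus S$ has at least two edges to $S$. Hence $|U|\le(1+b/2)|S|$, while $U$ spans at least $(d+b)|S|/2$ edges. For $d\ge6$, this is at least $3|U|/2$ edges. If $\sigma\le d^{-5}$, then also $|U|\le N/d^4$.

For $u\le N/d^4$ and $f=\lceil3u/2\rceil$, the expected number of $u$-sets spanning at least $f$ edges is at most

$$\binom Nu\frac{(d^2u^2/2)^f}{f!}\Big(\frac2{dN}\Big)^f\le\Big(\frac{eN}{u}\Big)^u\Big(\frac{2du}{N}\Big)^{3u/2}\le\big(8d^{3/2}\sqrt{u/N}\big)^u.$$

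For $d\ge256$, this is at most $2^{-u}$, and it tends to zero for each fixed $u$. The sum over $u$ therefore tends to zero, which excludes $\sigma\le d^{-5}$.

*Large supports.* By Friedman's theorem [18], the second eigenvalue of a random $d$-regular graph is at most $2\sqrt{d-1}+1\le d/2$ with high probability. On this event, every partition $(S,Z)$ has at least $d\sigma|Z|/2$ crossing edges.

Fix $\mathbf s$, and label each half-edge at $Z$ by the value of $\mathbf s$ at its partner. On the preceding event, (9) requires the labels $+1,0,-1$ to have frequencies $\beta/2,1-\beta,\beta/2$ for some $\beta\ge\sigma/2$.

Given these frequencies, the arrangement of the labels is uniform. It therefore has the law of independent labels with these probabilities, conditioned on attaining exactly these frequencies. The conditioning event has probability at least $(dN+1)^{-2}$, since it is a most likely vector of counts. Thus (9) has conditional probability at most $(dN+1)^2p^{|Z|}$, where $p$ is the probability that $d$ independent labels sum to zero.

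A sum of $n$ fair signs vanishes with probability at most $(n+1)^{-1/2}$. Taking $n\sim\operatorname{Bin}(d,\beta)$ and using Jensen's inequality,

$$p^2\le\mathbb E\frac1{n+1}=\int_0^1(1-\beta v)^d\,dv\le\int_0^1\frac{dv}{(1+\beta dv/2)^2}\le\frac1{1+\sigma d/4}.$$

There are at most $\min\{3^N,(2e/\sigma)^{\sigma N}\}$ vectors $\mathbf s$ with a given $\sigma$. We bound the logarithm of this number times $p^{|Z|}$, divided by $N$, in two ranges.

- If $d^{-1/2}\le\sigma\le1-5/\ln d$, it is at most $\ln3-\frac{5}{2\ln d}\ln(\sqrt d/4)$. This tends to $\ln3-5/4<0$ as $d\to\infty$.
- If $d^{-5}<\sigma<d^{-1/2}$, then $|Z|\ge N/2$. Concavity of the logarithm gives the bound $\sigma\big[\ln(2ed^5)-\frac14\sqrt d\ln(1+\sqrt d/4)\big]$, which is at most $-\sigma$ for large $d$.

For large fixed $d$, the union bound is therefore at most $N(dN+1)^2e^{-N/d^5}\to0$. ∎

### B. Proof of Theorem 4

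*Choice of $\alpha_0$.* Since $\xi_i\ge1/(1-\alpha)$, the errors in Lemma 2 tend to zero uniformly over networks as $\alpha\to1$. In particular, $r_{j,k}/r_{i,k}=(1+o(1))(\kappa_i/\kappa_j)^k$.

On every edge we have $w_{ij}\kappa_i\ge1/\rho$ and $\kappa_i/\kappa_j\ge1/\rho$. Also $\tau_{i,k}\le r_{i,k}/\xi_i$. Hence

$$w_{ij}r_{j,k}\ge(1+o(1))\frac{\rho^{-K-1}}{1-\alpha}\,\tau_{i,k}.$$

Lemma 2 also gives

$$\max_i\frac{(\mathbf W\mathbf r_k)_i}{\tau_{i,k-1}}=(1+o(1))\frac{\Lambda_k}{2}\qquad(1\le k\le K).$$

We can thus choose $\alpha_0$ so that the following hold, with $G=9$.

**(C)** If $w_{ij}>0$ and $0\le k\le K$, then $\alpha w_{ij}r_{j,k}\ge G\tau_{i,k}$.

**(D)** Let $1\le k\le K$. If $k\le k^*$, then $(\mathbf W\mathbf r_k)_i<\tau_{i,k-1}$ for all $i$. If $k>k^*$, the opposite strict inequality holds for some $i$.

For the nonreciprocal case of iv), we take $G=\max\{9,3N\}$ instead.

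The set of like-minded states is forward invariant. By (1) and (D), for $1\le k\le\min\{k^*,K\}$, so are the two sets

$$\{\mathbf x:x_i<\tau_{i,k-1}\ \forall i\},\qquad\{\mathbf x:x_i\ge-\tau_{i,k-1}\ \forall i\}.\tag{10}$$

**Lemma 3 (Contagion).** *Assume (C). Suppose that a trajectory satisfies, for all $i$ and $t$,*

$$x_i(t)\ge-\tau_{i,k},\qquad\sum_jw_{ij}\min\{m_j(t),0\}\ge-\tau_{i,k}.$$

*If it ever reaches rung $k$ firmly, then $\mathbf m(t)\ge\mathbf r_k$ for all large $t$.*

*Proof.* If $L$ is even and $k=K$, the hypothesis already gives the conclusion. Otherwise, set $v_i=1+x_i/\tau_{i,k}\ge0$. We always have $v_i(t+1)\ge\alpha v_i(t)$. If a source $j$ of $i$ has $v_j(t)\ge2$, then (C) gives

$$v_i(t+1)\ge\alpha v_i(t)+9(1-\alpha)/\alpha.$$

Let $n$ be the least integer with $\alpha^n<2/3$, and suppose that $v_j(t)\ge3$. Then $v_j\ge2$ at times $t,\dots,t+n-1$. Every listener $i$ of $j$ therefore has $v_i(t+n)\ge9(1-\alpha^n)/\alpha\ge3/\alpha$. So $v_i\ge3$ at both times $t+n$ and $t+n+1$.

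By induction, if a walk of length $h$ leads from $j$ to $i$, then $v_i\ge3$ at all times in $[t+hn,\ t+h(n+1)]$. By strong connectivity, the lengths of such walks contain an infinite arithmetic progression. The corresponding intervals cover all large times. ∎

*Proof of ii).* Consider a like-minded trajectory that reaches some rung firmly, and let $p$ be the loudest rung that it ever reaches firmly. By Lemma 3, eventually $\mathbf m(t)\ge\mathbf r_p$.

We claim that $p\le k^*$. Otherwise, (D) gives an agent $i$ with

$$\liminf_t x_i(t)\ge(\mathbf W\mathbf r_p)_i>\tau_{i,p-1}.$$

This agent eventually always sends at least $r_{i,p-1}$. By (C), any listener $\ell$ of $i$ then has $\liminf_tx_\ell(t)\ge9\tau_{\ell,p-1}$. As $\tau_{\ell,p-1}>0$, rung $p-1$ is reached firmly, a contradiction.

Hence $p\le\min\{k_1,k^*\}$, which gives the lower bound. The upper bound is trivial if $\min\{k_0,k^*\}=0$. Otherwise it follows from invariance of the first set in (10), with $k=\min\{k_0,k^*\}$. Since $k_0\le k_1$, the two bounds coincide in the cases stated in (8).

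*Proof of i).* For $k\le\min\{k^*,K\}$, conditions (C) and (D) give $\mathbf q(\mathbf W\mathbf r_k)=\mathbf r_k$, so $\mathbf W\mathbf r_k$ is steady.

Conversely, a nonzero like-minded steady state $\mathbf x=\mathbf W\mathbf m$ has a loudest rung $k_0$. By (C), any listener of an agent on that rung reaches it firmly. Then ii) gives $\mathbf m=\mathbf r_{\min\{k_0,k^*\}}$.

*Proof of iii).* Apply (10) with index $k+1$. It gives $x_i(t)\ge-\tau_{i,k}$, and hence $\mathbf m(t)\ge-\mathbf r_{k+1}$, at all times. By (D), the hypotheses of Lemma 3 hold, so eventually $\mathbf m(t)\ge\mathbf r_k$. The reverse inequality is trivial for $k=0$, and otherwise follows from the first set in (10).

*Proof of iv).* Define $p$ as in ii). If no rung is ever reached firmly, which requires $L$ odd, set $p=K+1$. In either case, eventually $\mathbf m(t)\ge\mathbf r_p$, and we are done if $p=0$.

For $p\ge1$, put $c_i=(\mathbf W\mathbf r_p)_i$ and $u_i=x_i/\tau_{i,p-1}$. We have $c_i<\tau_{i,p-1}$, by (D) if $p\le K$, and because $c_i=0<\tau_{i,K}$ if $p=K+1$. By the definition of $p$, every $u_i(t)<2$. Call $i$ *active* at time $t$ if $u_i(t)\ge1$. It remains to show that eventually nobody is active.

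Suppose first that links are reciprocated. If $j$ is active at time $t$ and a listener $i$ is active at time $t+1$, then (C) gives

$$u_j(t+2)\ge\alpha^2u_j(t)+9(1-\alpha)\ge1.$$

The same situation then recurs indefinitely, with the roles of $i$ and $j$ alternating. It follows that $\liminf_su_j(t+2s)\ge9/(1+\alpha)>2$, which is impossible.

Thus an agent $i$ that is active at time $t+1$ had no active source at time $t$, and

$$x_i(t+1)\le\alpha x_i(t)+(1-\alpha)c_i.$$

This forces $i$ to have been active at time $t$ as well. Iterating back to time zero gives $\tau_{i,p-1}\le\alpha^{t+1}+c_i$, which bounds $t$.

Now drop reciprocity and use $G\ge3N$. Since $c_i<\tau_{i,p-1}$ for all $i$, once nobody is active, nobody becomes active again. Suppose instead that someone is active at every time. Then, for each $t$, some $j$ satisfies

$$\sum_{s<t}(1-\alpha)\alpha^{t-1-s}\,\mathbb 1\{j\text{ is active at }s\}\ge\frac{1-\alpha^t}{N}.$$

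By (1) and (C), any listener $i$ of $j$ has $u_i(t)\ge3(1-\alpha^t)$. This exceeds $2$ for large $t$, a contradiction. ∎
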